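\documentclass[11pt,oneside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition} \newtheorem{defn}{Definition}
\theoremstyle{plain} \newtheorem{thm}[defn]{Theorem}
\newtheorem{lem}[defn]{Lemma}
\theoremstyle{remark} \newtheorem{rmk}[defn]{Remark}
\newtheorem{ex}[defn]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mh}{\widehat{\mu}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The limits of per-coordinate robustification}}
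\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to protect gradient descent from heavy-tailed data is to run a robust scalar mean estimator on each coordinate of the gradient. The known guarantees for such procedures multiply the dimension $d$ by the confidence parameter $L=\log(1/\delta)$, whereas vector-valued estimators only add them. We ask how much of this gap a better per-coordinate procedure could close. For data whose second moment matrix is bounded by the identity, we determine the minimax error over all estimators that see only the $d$ marginal empirical distributions. In a fixed basis the squared error is of order $dL/n$, even if the coordinates are uncorrelated. If the basis may be drawn at random, it is of order $(d+L\sqrt{d}/\log d)/n$ for $L\leq d$. Holland's smoothed truncation attains both rates, the second after one rotation and a change of scale. For robust gradient descent, the rotation lowers the factor $d^{2}$ in the risk bound to $d^{3/2}$. Each of these exponents is optimal, in its model, for uniform gradient estimation.
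\end{abstract}

\section{Introduction}\label{sec:intro}

Consider minimizing a risk $R(w)=\E\, l(w;z)$ over a set $\WW\subset\RR^{d}$, given $n$ independent observations. When the loss gradients $l'(w;z)$ are heavy-tailed, their sample mean is an unreliable estimate of the risk gradient $g(w)$. Robust gradient descent replaces it with an estimate $\gh(w)$ that has better tails. The cheapest choice of $\gh$ treats the $d$ coordinates as $d$ scalar problems.

Holland \cite{holland} gives a particularly simple procedure of this kind. Each coordinate is passed through a soft truncation, smoothed by multiplicative noise, and the results are averaged. For smooth, strongly convex risks, the statistical term in the resulting excess risk bound is of order $d^{2}/n$, up to logarithms. That paper closes by attributing one factor of $d$ to the per-coordinate design, and by suggesting that procedures which act on whole vectors should remove it.

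This leaves open what the per-coordinate design itself permits. One could use a better scalar estimator, tune it on the data, pool information across coordinates, or change the coordinate system. We show that the first three options gain at most a constant factor in the worst case. A random change of coordinates gains a factor of about $\sqrt{d}$ in the confidence term, and no more.

\paragraph{Review of related work}

Write $L=\log(1/\delta)$, and suppose that the covariance is at most the identity. The optimal squared error for a mean vector at confidence $1-\delta$ is of order $(d+L)/n$. This \emph{sub-Gaussian} rate was attained by Lugosi and Mendelson \cite{lm}, by Catoni and Giulini \cite{cg17} given bounds on the second moments, and in polynomial time by Hopkins \cite{hopkins}. The geometric median of means gives $dL/n$ \cite{minsker}. Estimators that threshold the norm of each observation lie in between \cite{cg18,lv}. In particular, Das et al.\ \cite{das} obtain essentially $(d+L\sqrt{d})/n$ for norm-clipped stochastic gradient descent. All of these methods use whole vectors.

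Per-coordinate estimators are common in robust, distributed and private learning \cite{hi,yin,wang}. Their usual guarantee, from a union bound, is $d\log(d/\delta)/n$ \cite{lmsurvey}. The negative results we know of concern particular estimators. Under contamination, the error of the coordinate-wise median grows with $\sqrt{d}$ \cite{lrv}. Closest to our work, Aden-Ali et al.\ \cite{adenali} show that coordinate-wise median-of-means is not optimal in the $\ell_{2}$ norm on isotropic data, whatever the number of buckets. Our lower bounds hold for every per-coordinate rule and for every joint function of the marginals, and they use independent, uncontaminated data.

Applying a random rotation before a coordinate-wise operation is an established device in quantization \cite{suresh} and private estimation \cite{levy}. What we add is its exact effect on heavy-tailed deviations, and a proof that no other distribution over bases does better. Our upper bound uses the Gaussian PAC-Bayes argument of \cite{cg18}. Our lower bounds use a second moment calculation for randomly permuted samples, of the kind developed by Han and Niles-Weed \cite{hnw}.

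\paragraph{Our contributions}

For data with $\E XX^{\top}\preceq I$, for $n\geq dL$, and for $L$ between an absolute constant and $d$, the minimax squared errors are as follows, up to absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
The estimator sees & Squared error & Sub-Gaussian exactly when\\
\hline
marginals in a fixed basis & $dL/n$ & $L=O(1)$\\
marginals in a random basis & $(d+L\sqrt{d}/\log d)/n$ & $L=O(\sqrt{d}\log d)$\\
the whole sample \cite{lm,cg17} & $(d+L)/n$ & always\\
\hline
\end{tabular}
\end{center}
We establish the first two rows and apply them to learning:
\begin{itemize}
\item Lower bounds for all estimators based on marginals, in a fixed basis (Theorem \ref{thm:fixed}) and under any distribution over bases (Theorem \ref{thm:random}).
\item Matching upper bounds for the estimator of \cite{holland}, without and with a rotation (Theorem \ref{thm:upper}).
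\item A risk bound of order $d^{3/2}/n$ for rotated robust descent (Theorem \ref{thm:risk}), and lower bounds for descent methods that work coordinate by coordinate (Theorem \ref{thm:descent}).
\end{itemize}

\paragraph{Content overview}

Section \ref{sec:algorithm} describes the rotated procedure and the class of estimators it competes with. Section \ref{sec:theory} states and discusses the results, and section \ref{sec:conclusion} lists what remains open. All proofs are in Appendix \ref{sec:appendix}.

\section{Overview of proposed algorithm}\label{sec:algorithm}

We start with the task of estimating $\mu=\E X$ from independent copies $x_{1},\ldots,x_{n}\in\RR^{d}$ of $X$.

\paragraph{Smoothed truncation}

Let $\psi(u)=u-u^{3}/6$ for $|u|\leq\sqrt{2}$, continued by constants outside this interval \cite{cg17}. The scalar routine of \cite{holland} averages $s\varphi(x_{i}/s)$, where $s>0$ is a scale and
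\[
\varphi(u)=\E\,\psi\big(u(1+\epsilon)\big),\qquad \epsilon\sim N(0,1/\beta).
\]
We take any $\beta\geq 1$. The only properties we use are that $\varphi$ is odd and continuously differentiable, and that
\begin{align}\label{eqn:phi}
|\varphi(u)|\leq 1,\qquad |\varphi'(u)|\leq 2,\qquad |1-\varphi'(u)|\leq 2|u|.
\end{align}
These follow from $|\psi|\leq 1$, from $1-\psi'(u)=\min\{1,u^{2}/2\}\leq|u|$, and from $\E(1+\epsilon)^{2}\leq 2$. On vectors, $\varphi$ acts entry by entry.

\paragraph{Rotation}

For an orthogonal matrix $U$, define
\begin{align}\label{eqn:estimator}
\mh_{U}=U^{\top}\,\frac{s}{n}\sum_{i=1}^{n}\varphi\!\left(\frac{Ux_{i}}{s}\right).
\end{align}
The original estimator has $U=I$. We propose drawing $U$ once from the Haar measure on the orthogonal group. In a fixed basis, truncation can create a bias of order $1/s$ in every coordinate at once. In a random basis, the whole bias vector has length of order $1/s$. We can therefore truncate much harder, which reduces the fluctuations.

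\paragraph{Scaling}

Given a second moment bound $v$ and a confidence parameter $L\geq 1$, set
\begin{align}\label{eqn:scale}
s^{2}=\frac{nv}{N},\qquad N=r+\frac{L\sqrt{r}}{\log(er)},\qquad
r=\begin{cases}1, & U=I,\\ \max\{1,\min\{d,d^{2}/L\}\}, & U\text{ Haar.}\end{cases}
\end{align}
For $U=I$ this is the scale of \cite{holland}, up to a constant. For Haar $U$ and $L\leq d$, we simply have $r=d$.

\paragraph{Proposed learning algorithm}

Draw $U$ once. Let $\gh(w)$ be the estimator (\ref{eqn:estimator}) applied to $l'(w;z_{1}),\ldots,l'(w;z_{n})$. Starting from any $\wh_{0}\in\WW$, iterate
\begin{align}\label{eqn:update}
\wh_{t+1}=\mathrm{proj}_{\WW}\big(\wh_{t}-\alpha\,\gh(\wh_{t})\big).
\end{align}
No inner loop is needed. For a linear model, this amounts to rotating the features and the parameter set once and then running the original procedure with a smaller scale.

\paragraph{Competing procedures}

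Let $u_{1},\ldots,u_{d}$ be the rows of $U$. We call $(\ip{u_{j}}{x_{1}},\ldots,\ip{u_{j}}{x_{n}})$ the $j$th \emph{column} of the data, and write $\MM_{j}$ for the multiset of its entries.

\begin{defn}[Marginal estimators]\label{defn:marginal}
A measurable, possibly randomized estimator $\mh$ is \emph{marginal in the basis $U$} if one of the following holds:
\begin{enumerate}
\item[(a)] $\mh$ depends on the data only through $(\MM_{1},\ldots,\MM_{d})$;
\item[(b)] for each $j$, $\ip{u_{j}}{\mh}$ depends on the data only through the $j$th column.
\end{enumerate}
A \emph{fixed-basis} estimator is marginal in the basis $I$. A \emph{random-basis} estimator draws $U$ from any distribution, independently of the data, and then applies an estimator that is marginal in the basis $U$.
\end{defn}

Type (b) contains every scalar routine run on each coordinate, including median-of-means. Type (a) allows scales to be learned from all coordinates together, and allows any joint post-processing. Neither type can tell which entries of different columns came from the same observation.

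\section{Theoretical analysis}\label{sec:theory}

\paragraph{Sketch of the argument}

The analysis has three steps.
\begin{enumerate}
\item Bound the bias and the fluctuations of (\ref{eqn:estimator}), using concentration on the orthogonal group.
\item Show that no marginal estimator is more accurate.
\item Transfer both conclusions to gradient descent, by covering and by packing $\WW$.
\end{enumerate}
For the second step, we construct a random pair of laws $P$ and $Q$. The true law $P$ satisfies the moment bound. The law $Q$ gives more weight to some rare observations, and its relative entropy from $P$ is a small multiple of $L/n$. An estimator that fails with probability at most $e^{-L}$ must therefore usually find the mean of $P$ even on samples from $Q$. We arrange that the marginals of such samples do not reveal this mean.

\paragraph{Notation}

The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_{\mathrm{op}}$ is the operator norm, and $\|\cdot\|_{F}$ is the Frobenius norm. We write $\PP(v)$ for the set of laws on $\RR^{d}$ with $\E XX^{\top}\preceq vI$, and $\mu_{P}$ for the mean of $P$. Throughout, $L=\log(1/\delta)\geq 1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $L_{0}$ is a sufficiently large absolute constant.

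\paragraph{Assumptions with examples}

The learning results use the following conditions.
\begin{enumerate}
\item[A0.] $\WW$ is closed and convex, with diameter $\Delta<\infty$.
\item[A1.] On an open convex set containing $\WW$, each $l(\cdot;z)$ has a $\lambda$-Lipschitz gradient, and $R$ is $\kappa$-strongly convex with gradient $g(w)=\E\,l'(w;z)$.
\item[A2.] There is $w^{\ast}\in\WW$ with $g(w^{\ast})=0$.
\item[A3.] For every $w\in\WW$, the law of $l'(w;z)$ belongs to $\PP(v)$.
\end{enumerate}
The substantive difference from \cite{holland} is A3, since that paper bounds only the diagonal of the second moment matrix. The stronger condition strengthens our lower bounds, and our upper bound for Haar $U$ relies on it. It often costs only a constant.

\begin{ex}[Least squares]
Let $y=\ip{w^{\ast}}{a}+\zeta$, where $a$ is uniform on $\{-1,1\}^{d}$ and $\zeta$ is independent, centered and of finite variance. Take $l=(\ip{w}{a}-y)^{2}/2$ and put $b=w-w^{\ast}$. Then
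\[
\E\,l'l'^{\top}=(\|b\|^{2}+\E\zeta^{2})I+2bb^{\top}-2\,\mathrm{diag}(b_{1}^{2},\ldots,b_{d}^{2}).
\]
The operator norm of this matrix is at most three times any of its diagonal entries.
\end{ex}

\paragraph{Analysis of the estimator with discussion}

We begin with a deviation bound for bounded vectors. It is a variant of the argument in \cite{cg18}, arranged so that the exponential parameter $\tau$ can be large. This is the source of the factor $1/\log d$ in our rate.

\begin{lem}[Sums of bounded vectors]\label{lem:sums}
Let $\xi_{1},\ldots,\xi_{n}$ be independent copies of $\xi\in\RR^{d}$, with $\|\xi\|\leq 1$. Suppose that $n\E\|\xi\|^{2}\leq A$, where $A\geq 1$, and that $n\E\ip{w}{\xi}^{2}\leq B$ for all unit vectors $w$. For any $\tau>0$, with probability at least $1-\delta$,
\[
\Big\|\sum_{i=1}^{n}(\xi_{i}-\E\xi)\Big\|\leq\sqrt{A}+\tau e^{2\tau}(B+1)+\frac{L}{\tau}.
\]
\end{lem}

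Truncation can create both bias and correlation between coordinates. A random basis controls both.

\begin{lem}[Effect of the basis]\label{lem:basis}
Let $X$ have a law in $\PP(1)$, let $s>0$, and put $Y=s\varphi(UX/s)$. Let $r$ be as in (\ref{eqn:scale}). The inequalities
\[
\|\E_{X}Y-U\mu\|^{2}\leq\frac{Cd}{rs^{2}},\qquad \sup_{\|w\|=1}\E_{X}\ip{w}{Y}^{2}\leq\frac{Cd}{r}
\]
hold when $U=I$. They hold with probability at least $1-\delta/2$ when $U$ is Haar.
\end{lem}

\begin{thm}[Pointwise accuracy]\label{thm:upper}
Let $P\in\PP(v)$, and let $U$ be the identity or a Haar matrix. With the scale (\ref{eqn:scale}), with probability at least $1-\delta$ over $U$ and the sample,
\[
\|\mh_{U}-\mu_{P}\|^{2}\leq\frac{Cvd}{n}\left(1+\frac{L}{\sqrt{r}\log(er)}\right).
\]
For $U=I$ the bound is $CvdL/n$, and it requires only $\E X_{j}^{2}\leq v$ for each $j$. For Haar $U$ and $L\leq d$, it is $Cv(d+L\sqrt{d}/\log(ed))/n$.
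\end{thm}

\begin{rmk}[A scale used in practice]\label{rmk:scale}
In the experiments of \cite{holland} that compare the method with ERM over increasing dimension, the moment bound is multiplied by $1/\sqrt{d}$. This corresponds to $s^{2}=nv/(2L\sqrt{d})$, a choice that the theory in that paper does not cover. For Haar $U$ and $L\leq d$, our proof gives squared error $Cv(d+L\sqrt{d})/n$ with exactly this scale. In a random basis it is therefore optimal up to a logarithm.
\end{rmk}

\paragraph{Lower bounds with discussion}

In both constructions, each observation carries a hidden label that is shared by its coordinates. An estimator of type (a) might learn about these labels from $d-1$ columns and use them to decode the last one. The next lemma rules this out. Its bound does not grow with the number of observations.

\begin{lem}[A multiset hides its labels]\label{lem:shuffle}
Let $(k_{i},y_{i})$, $i=1,\ldots,m$, be independent and identically distributed. Suppose that the label takes finitely many values, with probabilities $q_{k}>0$, and that $y$ has density $f_{k}$ given the label $k$, with respect to a common measure. Put
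\[
f=\sum_{k}q_{k}f_{k},\qquad \iota=\sum_{k}q_{k}\int\frac{f_{k}^{2}}{f}-1.
\]
If $\iota\leq 1/2$, the mutual information between $(k_{1},\ldots,k_{m})$ and the multiset $\{y_{1},\ldots,y_{m}\}$ is at most $2\iota$.
\end{lem}

\begin{thm}[Fixed basis]\label{thm:fixed}
Let $L\geq L_{0}$ and $n\geq dL$. For every fixed-basis estimator $\mh$, there is $P\in\PP(v)$, with covariance equal to a multiple of the identity, such that
\[
\bP\left\{\|\mh-\mu_{P}\|^{2}\geq\frac{cvdL}{n}\right\}>\delta.
\]
\end{thm}

Theorem \ref{thm:upper} attains this rate under arbitrary correlations. In the worst case, then, a fixed-basis estimator gains nothing from uncorrelated coordinates.

In the construction, the mean of a coordinate comes from a small mass at a point $M$. Rare observations supply the mirror image of this mass at $-M$. To stay uncorrelated, they balance it with half as much mass at $2M$. Still rarer observations mirror that mass at $-2M$ and balance it at $4M$, and so on. The resulting marginal is symmetric, apart from a last atom that is too rare to be seen. The costs of the successive levels are summable, so no logarithm is lost.

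A rotation destroys this coordinate structure, and a different obstruction takes its place.

\begin{thm}[Random basis]\label{thm:random}
Let $L_{0}\leq L\leq d$ and $n\geq dL$. For every random-basis estimator $\mh$, there is $P\in\PP(v)$ such that
\[
\bP\left\{\|\mh-\mu_{P}\|^{2}\geq\frac{cv}{n}\left(d+\frac{L\sqrt{d}}{\log d}\right)\right\}>\delta,
\]
where the probability is over the sample and the randomness of the estimator.
\end{thm}

Here the law is supported on the origin and on $d$ Gaussian vectors. About $\sqrt{d}$ of these vectors share a common component, and they are over-represented in the sample. The common component is conspicuous in the inner products between observations. Within one column, however, it shifts the average of $d$ Gaussian numbers by less than the standard deviation of that average.

\begin{rmk}[Blocks and redundant directions]
Suppose that the coordinates are split into fixed blocks of size $b$, and that the estimator sees the multiset of sub-vectors in each block. Placing the law of Theorem \ref{thm:fixed} on one coordinate per block gives the lower bound $cvdL/(bn)$. Sub-Gaussian accuracy therefore requires $b$ to be at least of order $\min\{d,L\}$.

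On the other hand, type (a) cannot be extended from bases to redundant systems of directions. The $d$ multisets leave finitely many possibilities for the unordered sample, and the exact multiset along one more random direction almost surely identifies the right one.
\end{rmk}

\paragraph{Consequences for robust descent}

The iterates depend on the sample, so we use estimates that are accurate on all of $\WW$. This raises the confidence parameter to
\[
L_{\ast}=\log(1/\delta)+d\log\big(3+2\lambda\Delta\sqrt{n/v}\big).
\]
The high-confidence regime thus matters even when $\delta$ is a constant.

\begin{thm}[Excess risk bounds]\label{thm:risk}
Assume A0--A3. Run (\ref{eqn:update}) with $\alpha=1/\lambda$, using $L_{\ast}$ in place of $L$ in (\ref{eqn:scale}). Put $\varepsilon^{2}=CvdL_{\ast}/n$ if $U=I$, and $\varepsilon^{2}=CvL_{\ast}^{3/2}/n$ if $U$ is Haar. With probability at least $1-\delta$, we have $\sup_{w\in\WW}\|\gh(w)-g(w)\|\leq\varepsilon$, and for all $T$,
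\[
R(\wh_{T})-R(w^{\ast})\leq\lambda\Delta^{2}\Big(1-\frac{\kappa}{\lambda}\Big)^{2T}+\frac{\lambda\varepsilon^{2}}{\kappa^{2}}.
\]
\end{thm}

\begin{thm}[Limits of per-coordinate descent]\label{thm:descent}
\leavevmode
\begin{enumerate}
\item Let $l(w;z)=\|w-z\|^{2}/2$, let $\WW$ be the unit ball, and let the law of $z$ range over $\PP(1)$. Consider any algorithm that queries arbitrarily many adaptively chosen points $w$. At each one it observes only the $d$ multisets of gradient coordinates, always in the same basis. Under the conditions on $(n,d,L)$ of Theorems \ref{thm:fixed} and \ref{thm:random} respectively, there is a law under which, with probability greater than $\delta$, its excess risk is at least
\[
\frac{cdL}{n}\quad\text{(fixed basis)},\qquad \frac{c}{n}\left(d+\frac{L\sqrt{d}}{\log d}\right)\quad\text{(random basis)}.
\]
\item Let $d\geq L_{0}$ and $n\geq Cd^{2}$. For each $w$, let $\gh(w)$ be any marginal estimator applied to the gradients at $w$, with one basis used for all $w$. There is a problem satisfying A0--A3, with $\Delta=2$, $\kappa=1/2$, $v\leq C$ and $\lambda\leq Cn$, such that with probability at least $1/2$,
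\[
\sup_{w\in\WW}\|\gh(w)-g(w)\|^{2}\geq
\begin{cases}
c\,d^{2}\log(n/d^{2})/n & \text{(fixed basis)},\\
c\,d^{3/2}/(n\log d) & \text{(random basis)}.
\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{rmk}[Comparison with the original analysis]
For $n\geq Cd^{3}$, the fixed-basis bound in part 2 is of order $d^{2}\log(n)/n$. This is the covering term in the uniform accuracy lemma of \cite{holland}, logarithm included, so no other scalar routine can improve that term. By contrast, under A3, a sub-Gaussian vector estimator evaluated at the nearest point of a net has uniform squared error $CvL_{\ast}/n$. For uniform gradient estimation, the exponent of $d$ is therefore $2$ in a fixed basis, $3/2$ in a random basis, and $1$ without restrictions. Part 1 gives the same lower bounds on the exponent for the excess risk itself, at $\delta=e^{-d}$.
\end{rmk}

\section{Conclusion}\label{sec:conclusion}

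Smoothed truncation is minimax optimal, up to constants, among all procedures that see only the marginals in a fixed basis. A single random rotation removes about $\sqrt{d}$ of its extra factor of $d$. Removing the rest requires more information than the marginals in one data-independent basis contain.

Two questions are not settled here. First, our random-basis bounds match only for $L\leq d$. For $d<L<d^{2}$, Theorem \ref{thm:upper} gives roughly $L^{3/2}/n$, and we have no matching lower bound. Second, at constant confidence, our lower bounds of order $d^{2}$ and $d^{3/2}$ concern uniform gradient accuracy. We do not prove that the final iterate must be this inaccurate.

\appendix

\section{Technical appendix}\label{sec:appendix}

\subsection{Preliminaries}

We use the following standard facts.

\begin{enumerate}
\item[F1.] \emph{PAC-Bayes inequality} \cite{catoni,cg18}. Let $\xi_{i}$ be independent copies of $\xi$, and fix a prior $\nu_{0}$ and a measurable function $f$. With probability at least $1-\delta$, for all $\nu$ for which the integrals are finite,
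\[
\sum_{i=1}^{n}\int f(\theta,\xi_{i})\,d\nu\leq n\int\log\E e^{f(\theta,\xi)}\,d\nu+\KL(\nu\|\nu_{0})+L.
\]

\item[F2.] \emph{Poincar\'e inequality.} Let $d\geq 2$ and let $u$ be uniform on the unit sphere. If $F$ is odd and $a$-Lipschitz, then $\E F(u)^{2}\leq a^{2}/(d-1)$.

\item[F3.] \emph{Concentration for Haar matrices.} Let $d\geq 3$, and let $f\geq 0$ be $a$-Lipschitz for $\|\cdot\|_{F}$. Then
\[
\bP\big\{f(U)>\sqrt{2\E f^{2}}+at\big\}\leq e^{-(d-2)t^{2}/24}.
\]
Indeed, \cite[Theorem 5.17]{meckes} gives this tail around the mean on each of the two components of the group. Each of these means is at most $\sqrt{2\E f^{2}}$.

\item[F4.] \emph{Gaussian matrices} \cite{ds}. A $d\times d$ matrix of independent standard Gaussians has operator norm at most $3\sqrt{d}$ with probability at least $1-e^{-d/2}$.

\item[F5.] \emph{Testing and change of measure.} Total variation distance is at most $\sqrt{\KL/2}$, and $\KL\leq\chi^{2}$. If two equally likely hypotheses are within total variation $1/5$, every test errs with probability at least $2/5$. If $\bQ(E)\geq p>0$, data processing gives
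\[
\bP(E)\geq\exp\big(-(\KL(\bQ\|\bP)+\log 2)/p\big).
\]
\end{enumerate}

\paragraph{Reduction to type (a)}

Both lower bounds draw a random law $Q$ and then an independent sample from it. Marginality is used only to bound, for one $j$ at a time, the probability of an event determined by $\mh_{j}$ and the parameters of $Q$. Suppose that $\mh$ has type (b). Given $Q$, the $j$th column is exchangeable, so reordering it uniformly at random does not change that probability. After reordering, $\mh_{j}$ is a randomized function of $\MM_{j}$. In those steps it therefore suffices to treat type (a).

\subsection{Proofs of results in the main text}

By rescaling, we take $v=1$ in Theorems \ref{thm:upper}, \ref{thm:fixed} and \ref{thm:random}.

\begin{proof}[Proof of Lemma \ref{lem:sums}]
Put $b=\tau\sqrt{A}$. Apply F1 with $f(\theta,\xi)=\tau\ip{\theta}{\xi}$, with $\nu_{0}=N(0,I/b)$, and with $\nu=N(w,I/b)$ for unit vectors $w$. The relative entropy is $b/2$. Use $\log x\leq x-1$ and integrate over $\theta$. With probability at least $1-\delta$, for all unit $w$,
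\[
\tau\sum_{i}\ip{w}{\xi_{i}}\leq n\E(e^{y}-1)+\frac{\tau\sqrt{A}}{2}+L,
\qquad y=\tau\ip{w}{\xi}+a,\quad a=\frac{\tau\|\xi\|^{2}}{2\sqrt{A}}.
\]
Since $y\leq 2\tau$, Taylor's theorem gives
\[
e^{y}-1\leq y+\tfrac{1}{2}e^{2\tau}y^{2}\leq\tau\ip{w}{\xi}+a+e^{2\tau}\big(\tau^{2}\ip{w}{\xi}^{2}+a^{2}\big).
\]
We have $n\E a\leq\tau\sqrt{A}/2$. Since $\|\xi\|^{4}\leq\|\xi\|^{2}$, we also have $n\E a^{2}\leq\tau^{2}/4$. Substitute these bounds, divide by $\tau$, and take the supremum over $w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basis}]
Let $\omega(x)=x-s\varphi(x/s)$ and $F(u)=\E\,\omega(\ip{u}{X})$. Then $U\mu-\E_{X}Y$ has entries $F(u_{j})$. By (\ref{eqn:phi}),
\[
|\omega'(x)|\leq 2|x|/s,\qquad |\omega(x)|\leq x^{2}/s,\qquad |Y_{j}|\leq 2|\ip{u_{j}}{X}|.
\]
Hence, for every orthogonal $U$,
\begin{align}\label{eqn:crude}
\|\E_{X}Y-U\mu\|^{2}\leq d/s^{2},\qquad \E_{X}\|Y\|^{2}\leq 4d.
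\end{align}
This uses only $\E\ip{u_{j}}{X}^{2}\leq 1$, and it proves the lemma whenever $r\leq 2$. It remains to treat Haar $U$ with $r>2$. In that case $d\geq 3$ and $d/r=\max\{1,L/d\}$.

\emph{Bias.} For $\|u\|\leq 1$ and a unit vector $w$, Cauchy--Schwarz gives
\[
|\ip{\nabla F(u)}{w}|\leq\frac{2}{s}\,\E|\ip{u}{X}\ip{w}{X}|\leq\frac{2}{s}.
\]
So $F$ is odd and $(2/s)$-Lipschitz on the unit ball. The function $f(U)=(\sum_{j}F(u_{j})^{2})^{1/2}$ is then $(2/s)$-Lipschitz for $\|\cdot\|_{F}$. By F2, $\E f^{2}\leq 8/s^{2}$. By F3, $f^{2}\leq C(1+L/d)/s^{2}$ with probability at least $1-\delta/4$.

\emph{Second moments.} For a unit vector $w$, put $f_{w}(U)=(\E_{X}\ip{w}{Y}^{2})^{1/2}$. Minkowski's inequality and $|\varphi'|\leq 2$ give
\[
|f_{w}(U)-f_{w}(U')|\leq 2\sum_{j}|w_{j}|\,\|u_{j}-u_{j}'\|\leq 2\|U-U'\|_{F}.
\]
Negating the row $u_{j}$ preserves the Haar measure and negates only $Y_{j}$. Hence $\E_{U}\E_{X}Y_{j}Y_{k}=0$ for $j\neq k$, and so $\E f_{w}^{2}\leq 4$. Take a $1/2$-net of the sphere with at most $5^{d}$ points. By F3 and a union bound, with probability at least $1-\delta/4$, we have $f_{w}^{2}\leq C(1+L/d)$ on the net. Since $w\mapsto f_{w}(U)$ is a seminorm, its supremum over the sphere is at most twice its maximum over the net.
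\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For now let $s^{2}=n/N$, with $N\geq 1$ arbitrary. Condition on a matrix $U$ for which the conclusions of Lemma \ref{lem:basis} hold, and put $\xi_{i}=\varphi(Ux_{i}/s)/\sqrt{d}$. Then $\|\xi_{i}\|\leq 1$. By (\ref{eqn:crude}) and Lemma \ref{lem:basis}, we may apply Lemma \ref{lem:sums} with $A=4N$ and $B=CN/r$, at level $\delta/2$. Now
\[
U(\mh_{U}-\mu)=(\E_{X}Y-U\mu)+\sqrt{\frac{d}{nN}}\sum_{i}(\xi_{i}-\E\xi).
\]
So for any fixed $\tau>0$, with probability at least $1-\delta$,
\begin{align}\label{eqn:general}
\|\mh_{U}-\mu\|\leq C\sqrt{\frac{d}{n}}\left(\sqrt{\frac{N}{r}}+1+\frac{\tau e^{2\tau}(N/r+1)+L/\tau}{\sqrt{N}}\right).
\end{align}
Take $N$ from (\ref{eqn:scale}) and $\tau=\log(er)/6$. Then $N/r\geq 1$, $\tau e^{2\tau}\leq e^{3\tau}=\sqrt{er}$, and $L/\tau\leq 6N/\sqrt{r}$. The bracket is therefore at most $C\sqrt{N/r}$, which is the claimed bound. For $U=I$ we used only (\ref{eqn:crude}), which needs only the diagonal moments.

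The claim in Remark \ref{rmk:scale} is (\ref{eqn:general}) with $r=d$, $N=2L\sqrt{d}$ and $\tau=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shuffle}]
Observing the multiset is equivalent to observing the $y_{i}$ in uniformly random order. Relative to the product of its two marginals, the joint law of the labels and the reordered values has density
\[
Z=\frac{1}{m!}\sum_{\pi}\prod_{i=1}^{m}\frac{f_{k_{i}}(y_{\pi(i)})}{f(y_{\pi(i)})},
\]
where $\pi$ runs over permutations. Define the Gram matrix $\Gamma_{kk'}=\sqrt{q_{k}q_{k'}}\int f_{k}f_{k'}/f$. Expanding the square and integrating under the product law gives
\[
\E Z^{2}=\frac{1}{m!}\sum_{\pi}\sum_{k_{1},\ldots,k_{m}}\prod_{i=1}^{m}\Gamma_{k_{i}k_{\pi(i)}}.
\]
The right side is the trace of $\Gamma^{\otimes m}$ on the symmetric tensors. It therefore equals the sum of all monomials of degree $m$ in the eigenvalues of $\Gamma$.

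The matrix $\Gamma$ is positive semidefinite, it fixes the vector $(\sqrt{q_{k}})_{k}$, and $\tr\Gamma=1+\iota$. So one eigenvalue is $1$, and the others are nonnegative with sum $\iota$. The monomials of degree $i$ in these other eigenvalues sum to at most $\iota^{i}$. Hence $\E Z^{2}\leq 1/(1-\iota)$. By Jensen's inequality, the mutual information is $\E Z\log Z\leq\log\E Z^{2}\leq 2\iota$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\emph{Construction.} Put $m=10^{-5}L$, which need not be an integer, and $M=\sqrt{n/(5m)}$. Let $J\geq 1$ be the least integer with $m2^{-J}\leq 1/100$. For $1\leq k\leq J$, define
\[
\eta_{k}=10^{-3}\Big(\frac{3}{4}\Big)^{k},\qquad
q_{k}=\frac{m2^{-k}}{n\eta_{k}}=\frac{1000m}{n}\Big(\frac{2}{3}\Big)^{k},\qquad
p_{k}=4^{-k}q_{k}.
\]
The $q_{k}$ sum to at most $1/50$. Complete $q$ and $p$ to probability vectors by adding a label $k=0$, so that $p_{0}\geq q_{0}$. Given the label $k$, let the scalar $y$ take the value
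\[
\begin{array}{rll}
M & \text{with probability } m/n, & \\
-2^{k-1}M & \text{with probability } 2\eta_{k} & (\text{only if } k\geq 1),\\
2^{k}M & \text{with probability } \eta_{k} & (\text{only if } k\geq 1),
\end{array}
\]
and let it be $0$ otherwise. Its conditional mean is $Mm/n$ for every label.

Fix $t\in\{-1,1\}^{d}$. To generate one observation, draw a label, draw conditionally independent copies $y_{1},\ldots,y_{d}$ of $y$, and set $X=(t_{1}y_{1},\ldots,t_{d}y_{d})$. Call the law of $X$ $P_{t}$ if the label is drawn from $p$, and $Q_{t}$ if it is drawn from $q$. Let $\bP$ and $\bQ$ be the two experiments in which $t$ is uniform and $n$ observations are drawn from $P_{t}$ and from $Q_{t}$ respectively.

\emph{Moments.} The mean of $P_{t}$ is $t\sqrt{m/(5n)}$, with squared norm at most $1/2$. The conditional means do not depend on the label, so the coordinates are uncorrelated. They have equal variances, and
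\[
\E_{P_{t}}X_{j}^{2}=\frac{mM^{2}}{n}+\frac{3}{2}\sum_{k=1}^{J}p_{k}\eta_{k}4^{k}M^{2}
=\frac{1}{5}\Big(1+\frac{3}{2}\sum_{k=1}^{J}2^{-k}\Big)\leq\frac{1}{2}.
\]
Thus $P_{t}\in\PP(1)$, and its covariance is a multiple of the identity.

\emph{Relative entropy.} The label $0$ makes a nonpositive contribution, and $\sum_{k\geq1}k(2/3)^{k}=6$. Hence
\[
\KL(\bQ\|\bP)\leq n\sum_{k=1}^{J}q_{k}\,k\log 4\leq 6000\,m\log 4\leq L/10.
\]

\emph{Each sign is hidden under $\bQ$.} When the label is drawn from $q$, the law of $y$ puts mass $m2^{-k}/n$ on $2^{k}M$ for $0\leq k\leq J$. It puts the same mass on $-2^{k}M$ for $0\leq k\leq J-1$. So the laws of $y$ and $-y$ are at total variation distance $m2^{-J}/n$. Consequently the laws of $\MM_{j}$ given $t_{j}=1$ and given $t_{j}=-1$ are within $1/100$.

Let $f_{k}$ be the probability mass function of $y$ given $k$. Since $\sum_{k}q_{k}f_{k}(y)/f(y)=1$, the quantity $\iota$ of Lemma \ref{lem:shuffle} satisfies
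\[
1+\iota\leq\sum_{y}\max_{k}f_{k}(y)=1+3\sum_{k=1}^{J}\eta_{k}\leq 1.009.
\]
Write $\mathbf{k}$ for the vector of all $n$ labels. By Lemma \ref{lem:shuffle} and F5, given $t_{j}$, the law of $(\mathbf{k},\MM_{j})$ is within $\sqrt{0.009}<0.095$ of the product of its marginals. The laws of $(\mathbf{k},\MM_{j})$ under the two values of $t_{j}$ are therefore within $2(0.095)+0.01=1/5$.

Given $\mathbf{k}$, the other columns are independent of $(t_{j},\MM_{j})$, so they add no information about $t_{j}$. By F5,
\[
\bQ\{t_{j}\mh_{j}\leq 0\}\geq 2/5\qquad\text{for every } j.
\]

\emph{Conclusion.} Let $D$ be the number of indices $j$ with $t_{j}\mh_{j}\leq 0$. Since $D\leq d$ and $\E_{\bQ}D\geq 2d/5$, we have $\bQ\{D\geq d/5\}\geq 1/4$. Each such index contributes at least $m/(5n)$ to $\|\mh-\mu_{P_{t}}\|^{2}$. By F5, for $L\geq 5$,
\begin{align}\label{eqn:bayesfixed}
\bP\left\{\|\mh-\mu_{P_{t}}\|^{2}\geq\frac{dm}{25n}\right\}\geq e^{-4(L/10+\log 2)}>e^{-L}.
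\end{align}
The left side is an average over $t$, so some $P_{t}$ satisfies the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
It suffices to prove the two terms separately. Note that $d\geq L_{0}$ is large.

The term $d/n$ is classical and holds for all estimators. Draw $\mu\sim N(0,I/(16n))$ and sample from $N(\mu,I/2)$. The posterior is Gaussian with covariance $I/(18n)$, and a ball has the largest Gaussian measure when centered at the mean. So the squared error is at least $d/(36n)$ with probability at least $\bP\{\chi^{2}_{d}\geq d/2\}\geq 3/4$. The law lies in $\PP(1)$ unless $\|\mu\|^{2}>1/2$, which has probability at most $1/8$. Since $3/4-1/8>\delta$, this proves the first term.

\emph{Construction.} Put
\[
N=\frac{L\sqrt{d}}{50\log d},\qquad p=\frac{N}{n}\leq 1,\qquad \sigma^{2}=\frac{1}{20p},\qquad b=\frac{1}{30}.
\]
Independently draw $h,\gamma_{1},\ldots,\gamma_{d}\sim N(0,I_{d})$ and Bernoulli labels $k_{1},\ldots,k_{d}$ with mean $d^{-1/2}$. Define the atoms
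\[
a_{\ell}=\sigma(\gamma_{\ell}+bk_{\ell}h),\qquad \ell=1,\ldots,d.
\]
Let $Q$ put mass $p/d$ on each atom. Let $P$ put mass $p/d$ on $a_{\ell}$ if $k_{\ell}=0$, and mass $p/d^{2}$ if $k_{\ell}=1$. Both laws put their remaining mass at the origin. Let $\bP$ and $\bQ$ be the experiments that draw these parameters and then $n$ observations from $P$ and from $Q$ respectively.

Write $K=\sum_{\ell}k_{\ell}$, and let $\cG$ be the event
\[
\sqrt{d}/2\leq K\leq 2\sqrt{d},\qquad \|h\|^{2}\leq 2d,\qquad \|[\gamma_{1},\ldots,\gamma_{d}]\|_{\mathrm{op}}\leq 3\sqrt{d}.
\]
By Chebyshev's inequality and F4, $\cG$ has probability at least $0.99$ when $L_{0}$ is large. Both $\cG$ and the distribution of the parameters are invariant under rotations. We may therefore condition on the basis chosen by the estimator and assume that it is $I$.

\emph{Moments.} On $\cG$,
\[
\E_{P}XX^{\top}\preceq 2\sigma^{2}\Big(\frac{p}{d}\cdot 9d+\frac{p}{d^{2}}\cdot Kb^{2}\cdot 2d\Big)I\preceq 20\sigma^{2}pI=I.
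\]
The two means are related by
\begin{align}\label{eqn:gap}
\mu_{Q}-\mu_{P}=\rho\,(h+h'),\qquad
\rho=\Big(1-\frac{1}{d}\Big)\frac{p\sigma bK}{d},\qquad
h'=\frac{1}{bK}\sum_{\ell}k_{\ell}\gamma_{\ell}.
\end{align}
On $\cG$ we have $\rho\geq c\sqrt{p/d}$ and $\|h'\|\leq 3\sqrt{d/K}/b\leq Cd^{1/4}$.

\emph{Relative entropy.} The origin makes a nonpositive contribution, so
\[
\KL(\bQ\|\bP)\leq n\,\E[K]\,\frac{p}{d}\log d=\frac{N\log d}{\sqrt{d}}=\frac{L}{50}.
\]

\emph{Each sign is hidden under $\bQ$.} Generate the sample from a list $\mathbf{i}$ of $n$ indices in $\{0,\ldots,d\}$, where $0$ stands for the origin. Under $\bQ$, this list is independent of all the parameters. Let $n_{\ell}$ be the number of times that $a_{\ell}$ is drawn.

These multiplicities are visible in every column, so we must account for them. Partition $\{1,\ldots,d\}$ into groups according to the value of $n_{\ell}$, including the value zero, and let $G$ be the number of groups. Since $\E e^{n_{\ell}}\leq e^{(e-1)N/d}$ and $N\leq d^{3/2}$,
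\[
\E G\leq 1+\E\max_{\ell}n_{\ell}\leq 1+\log d+(e-1)N/d\leq 4\sqrt{d}.
\]
Fix $j$. Let $\cS_{j}$ record, for each group, the multiset of the $j$th coordinates of its atoms. Both $\MM_{j}$ and $\mu_{Q,j}$ are functions of $(\mathbf{i},\cS_{j})$.

Condition on $\mathbf{i}$ and on $h_{j}=t$, where $|t|\leq 1$. The pairs $(k_{\ell},a_{\ell j}/\sigma)$ are independent and identically distributed. The conditional densities $f_{0}$ and $f_{1}$ are those of $N(0,1)$ and $N(bt,1)$, and
\[
\int\frac{(f_{1}-f_{0})^{2}}{f_{0}}=e^{b^{2}t^{2}}-1\leq 2b^{2}.
\]
Put $q=d^{-1/2}$ and $f=(1-q)f_{0}+qf_{1}$. Using $f\geq(1-q)f_{0}$, we obtain
\[
\iota=q(1-q)\int\frac{(f_{1}-f_{0})^{2}}{f}\leq\frac{2b^{2}}{\sqrt{d}},
\qquad
\chi^{2}(f\|f_{0})=q^{2}\int\frac{(f_{1}-f_{0})^{2}}{f_{0}}\leq\frac{2b^{2}}{d}.
\]

Write $\mathbf{k}=(k_{1},\ldots,k_{d})$. Compare the law of $(\mathbf{k},\cS_{j})$ with its law when $t=0$, in which case $\mathbf{k}$ and $\cS_{j}$ are independent. The relative entropy is the sum of two terms. The first is the mutual information between $\mathbf{k}$ and $\cS_{j}$. The groups are independent, so Lemma \ref{lem:shuffle} bounds it by $2\iota G$. The second is the relative entropy between the two laws of $\cS_{j}$, which is at most $d\,\chi^{2}(f\|f_{0})$. Averaged over $\mathbf{i}$, the total is at most $16b^{2}+2b^{2}=18b^{2}$.

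By F5, the law of $(\mathbf{i},\mathbf{k},\cS_{j})$ given $h_{j}=t$ is within total variation $3b=1/10$ of its law given $h_{j}=0$. The laws for $t$ and $-t$ are thus within $1/5$. Given $(\mathbf{i},\mathbf{k})$, the other columns are independent of $(h_{j},\cS_{j})$.

Call $j$ \emph{missed} if $1/2\leq|h_{j}|\leq 1$ and $h_{j}(\mu_{Q,j}-\mh_{j})\leq 0$. The first condition has probability greater than $1/4$. Conditioning on $|h_{j}|$ and applying F5, we find that $j$ is missed with probability at least $(1/4)(2/5)=1/10$.

\emph{Conclusion.} Let $D$ be the number of missed indices. Then $\bQ\{D\geq d/20\}\geq 1/20$, so the event $E=\cG\cap\{D\geq d/20\}$ has $\bQ(E)\geq 1/25$. On $E$, equation (\ref{eqn:gap}) gives, for large $d$,
\[
\|\mh-\mu_{P}\|=\|\rho h-(\mu_{Q}-\mh)+\rho h'\|\geq\rho\big(\tfrac{1}{2}\sqrt{D}-\|h'\|\big)\geq c\sqrt{p}.
\]
By F5, $\bP(E)\geq e^{-25(L/50+\log 2)}>e^{-L}$ for $L\geq 35$. Hence, in every basis,
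\begin{align}\label{eqn:bayesrandom}
\bP\left\{\|\mh-\mu_{P}\|^{2}\geq\frac{cL\sqrt{d}}{n\log d}\;\middle|\;\cG\right\}>e^{-L}.
\end{align}
The law of $P$ given $\cG$ is a prior on $\PP(1)$ that does not depend on the basis. Average (\ref{eqn:bayesrandom}) over the basis, and then choose a $P$ whose failure probability exceeds $e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Take a net of $\WW$, contained in $\WW$, of radius $\sqrt{v/n}/\lambda$ and with at most $(1+2\lambda\Delta\sqrt{n/v})^{d}$ points. Apply Theorem \ref{thm:upper} at each net point with failure probability $e^{-L_{\ast}}$. The total failure probability is at most $\delta$.

For $U=I$, the squared error on the net is at most $CvdL_{\ast}/n$. For Haar $U$, we have $L_{\ast}\geq d$ and hence $d/\sqrt{r}\leq\sqrt{L_{\ast}}$, so it is at most $CvL_{\ast}^{3/2}/n$. By (\ref{eqn:phi}), $\gh$ is $2\lambda$-Lipschitz, and $g$ is $\lambda$-Lipschitz. Passing from the net to $\WW$ therefore adds at most $3\sqrt{v/n}$ to the error. This proves the uniform bound.

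By A1, the map $w\mapsto w-g(w)/\lambda$ is $(1-\kappa/\lambda)$-Lipschitz, and by A2 it fixes $w^{\ast}$. Projection onto $\WW$ is non-expansive, so
\[
\|\wh_{t+1}-w^{\ast}\|\leq(1-\kappa/\lambda)\|\wh_{t}-w^{\ast}\|+\varepsilon/\lambda.
\]
Thus $\|\wh_{T}-w^{\ast}\|\leq(1-\kappa/\lambda)^{T}\Delta+\varepsilon/\kappa$. The risk bound follows from $R(w)-R(w^{\ast})\leq\lambda\|w-w^{\ast}\|^{2}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:descent}]
\emph{Part 1.} The gradients at $w$ are $w-z_{i}$. Their marginal multisets are determined by $w$ and the marginal multisets of the $z_{i}$. By induction over the queries, the output $\wh$ is a marginal estimator of type (a). Its excess risk is $\|\wh-\E z\|^{2}/2$, so Theorems \ref{thm:fixed} and \ref{thm:random} apply.

\emph{Part 2.} Set $\eta=(d^{2}/n)^{1/4}$ in the fixed-basis case, and $\eta=1/(2e)$ in the random-basis case. Put $L=d\log(1/(2\eta))$. When $n/d^{2}$ is large, we have $L\geq d\geq L_{0}$ and $n\geq dL$. In the random-basis case, $L=d$.

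Let $\WW$ be the unit ball. A maximal $2\eta$-separated subset $w_{1},\ldots,w_{S}$ of $\WW$ has $S\geq(2\eta)^{-d}=e^{L}$ points. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For $z=(z^{1},\ldots,z^{S})\in(\RR^{d})^{S}$, define
\[
l(w;z)=\frac{\|w\|^{2}}{2}+\sum_{k=1}^{S}\ip{z^{k}}{w-w_{k}}\,\chi\!\left(\frac{\|w-w_{k}\|^{2}}{\eta^{2}}\right).
\]
The terms in the sum vanish outside disjoint open balls. There is an absolute constant $C_{0}$ such that the $k$th term has gradient $H_{k}(w)z^{k}$, with $\|H_{k}(w)\|_{\mathrm{op}}\leq C_{0}$ and $H_{k}(w_{k})=I$, and has Hessian of norm at most $C_{0}\|z^{k}\|/\eta$.

Draw laws $P_{1},\ldots,P_{S}$ independently from the prior in (\ref{eqn:bayesfixed}) or (\ref{eqn:bayesrandom}), as appropriate. Let the $z^{k}\sim P_{k}$ be independent. These laws have the following properties.
\begin{itemize}
\item In the fixed-basis case, $\|\mu_{P_{k}}\|\leq\sqrt{dL/n}=\eta^{2}\sqrt{\log(1/(2\eta))}$. Also $\|z^{k}\|\leq\sqrt{d}\,2^{J}M\leq Cn\sqrt{dL/n}$.
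\item In the random-basis case, $\|\mu_{P_{k}}\|\leq\sqrt{p}\leq\sqrt{d^{3/2}/n}$ by Cauchy--Schwarz. Also $\|z^{k}\|\leq 4\sigma\sqrt{d}\leq C\sqrt{n}$.
\end{itemize}
So for large $n/d^{2}$, in both cases, $\|\mu_{P_{k}}\|\leq\eta/(2C_{0})$ and $\|z^{k}\|\leq Cn\eta$. It follows that $\lambda\leq Cn$, and that $R$ is $1/2$-strongly convex on $\RR^{d}$. Since $\|g(0)\|\leq\eta/2$, the minimizer has norm at most $\eta$ and lies in $\WW$. Condition A3 holds with $v=2+2C_{0}^{2}$. Thus every realization satisfies A0--A3.

At $w_{k}$, the loss gradient is $w_{k}+z^{k}$. Hence $\gh(w_{k})-w_{k}$ is a marginal estimator of $\mu_{P_{k}}$, based on a sample from $P_{k}$. Condition on the basis and on any other randomness of the estimators. The failure events at the $S$ points are then independent. By (\ref{eqn:bayesfixed}) or (\ref{eqn:bayesrandom}), each has probability greater than $e^{-L}$. So at least one occurs with probability at least
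\[
1-(1-e^{-L})^{S}\geq 1-1/e>1/2.
\]
Average over the randomness of the estimators, and fix laws $P_{1},\ldots,P_{S}$ for which this probability is at least $1/2$. Substituting the value of $L$ gives the two stated bounds.
\end{proof}

\end{document}
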